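\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\alg}{\texttt{LVR-PG}}

\title{Near-Optimality of Variance-Reduced Policy Gradient\\
Follows from a Linear Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced Policy Gradient (PG) methods reuse past gradient estimates,
which ties their optimization error to their estimation error and complicates
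their analysis. Cesani, Papini and Restelli recently proved that a family of
such methods, \alg, converges globally in the last iterate with
$\tO(\epsilon^{-2})$ trajectories under weak gradient domination. In this work,
we give a short, self-contained proof of their theorem, with the same algorithm,
assumptions and sample complexity. It rests on two elementary inequalities. The
first compares the defensive importance weights on a single trajectory and
yields all the smoothness that is needed, without Hellinger distances. The
second turns gradient domination into a Polyak--\L{}ojasiewicz inequality with
an additive error. The usual potential then satisfies one linear recursion, with
no truncation, separate regimes or hitting times.
\end{abstract}

\begin{table}[t]
\centering\small
\caption{Steps in the two proofs of the global convergence of \alg. Lemma
numbers refer to \citet{cesani2026}. Every step in the last column is proved in
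this paper.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\textwidth}{@{}lXl@{}}
\toprule
\textbf{Step} & \textbf{\citet{cesani2026}} & \textbf{This work}\\
\midrule
On-policy second moment & Orthogonality of the scores (Lemma D.1) & Same\\
Mean-squared smoothness & Weighted Hellinger distance along a path of policies
(Lemmas B.1, D.3) & One pointwise inequality\\
Smoothness of $J$ & Difference quotients and a Dini-derivative lemma
(Lemmas D.2, H.1) & Jensen's inequality\\
Estimation error & One-step recursion (Lemma D.4) & Same\\
Gradient domination & Truncated potential, two case distinctions
& Young's inequality\\
Last iterate & Nonlinear recursion, invariant region and hitting time
(Lemma H.2) & Geometric decay\\
\bottomrule
\end{tabularx}
\end{table}

\section{Introduction}

Policy Gradient (PG) methods train a parametric policy by stochastic ascent on
its expected return. Their gradients are estimated from sampled trajectories,
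and collecting these is often the main cost of learning. The basic theoretical
quantity is thus the \emph{sample complexity}: how many trajectories are needed
to come within $\epsilon$ of the best policy. Under Weak Gradient Domination
(WGD), plain Monte Carlo estimates give $\tO(\epsilon^{-3})$, up to a bias that
depends on the policy class \citep{yuan2022}.

Variance reduction lowers this cost by correcting the previous gradient estimate
instead of discarding it. Double-loop methods \citep{papini2018,xu2020} were
followed by the loopless \texttt{STORM-PG} \citep{yuan2020} and \texttt{PAGE-PG}
\citep{gargiani2022}. All four use Importance Sampling (IS), and were analyzed
assuming that the weights have bounded variance. \citet{paczolay2024} removed
this assumption, for convergence to stationary points, by means of
\emph{defensive} IS \citep{owen2000}. For global convergence, the rate
$\tO(\epsilon^{-2})$ was obtained with Hessian-vector products
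\citep{fatkhullin2023} and with natural gradients \citep{mondal2024}.

\citet{cesani2026} showed that gradients and defensive IS are enough. Their
Loopless Variance-Reduced PG (\alg) contains the defensive versions of
\texttt{STORM-PG} and \texttt{PAGE-PG}, and their main theorem gives it a
last-iterate sample complexity of $\tO(\epsilon^{-2})$. A separate lower bound,
which we do not revisit, shows that the exponent is optimal. Their proof of the
theorem, the only one we know of, goes through the seven lemmas of
Table~\ref{tab:comparison} and ends with a recursion that is quadratic in one
regime and linear in another.

In stochastic optimization, the same estimators have very short analyses under
the Polyak--\L{}ojasiewicz (PL) inequality, which bounds the gap by the
\emph{squared} gradient norm: a weighted sum of the gap and the estimation error
contracts at every step \citep{li2021,jiang2026}. WGD only bounds the gap by the
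norm itself, and \citet{fatkhullin2022} handle this case by restarting the
method with new parameters. It is natural to ask whether \alg, with its constant
parameters, can be analyzed as directly as in the PL case.

\paragraph{Original Contributions.}
We show that it can. Our contribution is the proof, which is organized as
follows:
\begin{itemize}
\item In Section~\ref{sec:algorithm}, we derive the mean-squared smoothness of
the defensive estimator from an inequality that holds trajectory by trajectory.
The smoothness of the objective follows at once. This replaces four of the seven
lemmas.
\item In Section~\ref{sec:convergence}, we bound the whole potential by a
multiple of its own one-step decrease, plus a constant of order $\epsilon$. This
gives a linear recursion that is valid at every iteration, and hence the
last-iterate guarantee.
\end{itemize}
The complete proof is in Appendices~\ref{apx:smoothness}
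and~\ref{apx:convergence}, and invokes no result of \citet{cesani2026}.

Several ingredients are borrowed. The error recursion and the potential come
from the analyses of \texttt{STORM} and \texttt{PAGE}
\citep{cutkosky2019,li2021}, in the unified form of \citet{cesani2026}. The
mean-squared smoothness property and the on-policy moment bounds are found in
\citet{paczolay2024} and \citet{cesani2026}. A pathwise bound on the likelihood
ratio was used by \citet{zhang2021} to control ordinary weights under truncated
steps. The Jensen step is standard \citep[see, e.g.,][]{jiang2026}. Nor do we
claim the idea of linearizing gradient domination: \citet{fatkhullin2023} obtain
linear recursions by normalizing the updates, and we recall a similar use of
Young's inequality, for projected methods with time-varying parameters, by
\citet{masiha2024}.

\section{Preliminaries}

\paragraph{Notation.}
All norms are Euclidean. The parameter set $\Theta\subseteq\mathbb{R}^d$ is
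closed and convex, and $\cP_\Theta$ is the projection onto it. We write
$\log_+x=\log\max\{1,x\}$.

\paragraph{Interaction Protocol.}
A policy $\pi_\theta$, differentiable in $\theta\in\Theta$, acts in a Markov
decision process with discount factor $\gamma\in[0,1)$ and rewards
$r_{h+1}=r(s_h,a_h)\in[-\Rmax,\Rmax]$. Its performance is
$J(\theta)=\E[\sum_{h\ge0}\gamma^hr_{h+1}\mid\pi_\theta]$, and
$J^*=\sup_{\theta\in\Theta}J(\theta)$. Note that $|J|\le\Rmax/(1-\gamma)$. A
trajectory $\tau$ consists of the first $H\ge1$ transitions, where $H$ is
independent of the interaction and $\Pr(H>h)=\gamma^h$. The moments of this
geometric variable satisfy
\begin{equation}\label{eq:moments}
\E[H^j]\le\E[H(H+1)\cdots(H+j-1)]=\frac{j!}{(1-\gamma)^j}.
\end{equation}
We absorb the initial distribution, the transitions and the stopping rule into
the reference measure, so that $\tau$ has density
$p_\theta(\tau)=\prod_{h<H}\pi_\theta(a_h\mid s_h)$. Expectation under
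$p_\theta$ is denoted by $\E_\theta$.

\paragraph{Policy Gradients.}
Let $z_h(\theta)=\nabla\log\pi_\theta(a_h\mid s_h)$ be the score at step $h$.
The \texttt{GPOMDP} estimator \citep{baxter2001} is
\[
g_\theta(\tau)=\sum_{h<H}r_{h+1}\sum_{l\le h}z_l(\theta).
\]
We use two classical identities: under $p_\theta$, each $z_h(\theta)$ has mean
zero given the history up to $s_h$, and
$\E_\theta[g_\theta]=\nabla J(\theta)$.\footnote{They follow by differentiating
$\int\pi_\theta(a\mid s)\,\mathrm{d}a=1$ and each term of the series defining
$J$. Assumption~\ref{ass:reg}(i) justifies this: the likelihood ratio of the
first $h+1$ steps is at most $e^{C_1(h+1)\|\theta'-\theta\|}$, and the $h$-th
differentiated term has norm at most $\gamma^h(h+1)\Rmax C_1$.}
On a constrained domain, the role of the gradient is played by the gradient
mapping
$\cG_\eta(\theta)=\big(\cP_\Theta(\theta+\eta\nabla J(\theta))-\theta\big)/\eta$.

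\section{Learning Framework}

\paragraph{Assumptions.}
We adopt the two assumptions of \citet{cesani2026}. The first concerns the
policy class.

\begin{ass}[Regularity]\label{ass:reg}
There are $C_1,L_S>0$ such that, for all $\theta,\theta'\in\Theta$ and every
state $s$:
\begin{align*}
&\text{(i)}\quad \|\nabla\log\pi_\theta(a\mid s)\|\le C_1
  \quad\text{for every action }a;\\
&\text{(ii)}\quad \E_{a\sim\pi_\theta(\cdot\mid s)}
  \|\nabla\log\pi_\theta(a\mid s)-\nabla\log\pi_{\theta'}(a\mid s)\|^2
  \le L_S^2\|\theta-\theta'\|^2 .
\end{align*}
\end{ass}

The analysis is expressed in terms of the constants
\[
\nu^2=\frac{6\Rmax^2C_1^2}{(1-\gamma)^3},\qquad
\cL^2=\frac{480\Rmax^2C_1^4}{(1-\gamma)^5}+\frac{96\Rmax^2L_S^2}{(1-\gamma)^4},
\qquad
L=\frac{\Rmax(C_1^2+L_S)}{(1-\gamma)^2}\le\cL .
\]
For us, $L$ only specifies the range of step sizes in the second assumption.

\begin{ass}[WGD]\label{ass:wgd}
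There are $\chi>0$ and $\psi\ge0$ such that, for the step size $\eta\le1/L$ in
use,
\[
J^*-J(\theta)\le\chi\|\cG_\eta(\theta)\|+\psi
\qquad\text{for all }\theta\in\Theta .
\]
\end{ass}

\section{The \alg{} Framework}\label{sec:algorithm}

We now recall the algorithm and state the properties of its gradient estimates
that the analysis needs.

\paragraph{Defensive Importance Sampling.}
Given $\theta,\theta'\in\Theta$, toss a fair coin and run the corresponding
policy. The resulting trajectory has density $q=(p_\theta+p_{\theta'})/2$. This
is the choice $\xi=1/2$ made in the theorem of \citet{cesani2026}. For
$\vartheta\in\{\theta,\theta'\}$, define the weight and the weighted estimate
\[
\omega_\vartheta=p_\vartheta/q\le2,\qquad
X_\vartheta=\omega_\vartheta\,g_\vartheta,
\qquad\text{so that}\qquad \E_q[X_\vartheta]=\nabla J(\vartheta).
\]

\begin{prop}\label{prop:smooth}
Under Assumption~\ref{ass:reg}, for all $\theta,\theta'\in\Theta$:
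\begin{align*}
&\text{(i)}\quad \E_\theta\|g_\theta\|^2\le\nu^2
  \quad\text{and}\quad\E_q\|X_\theta\|^2\le2\nu^2;\\
&\text{(ii)}\quad \|\nabla J(\theta')-\nabla J(\theta)\|^2
  \le\E_q\|X_{\theta'}-X_\theta\|^2\le\cL^2\|\theta'-\theta\|^2 .
\end{align*}
\end{prop}

The proof is in Appendix~\ref{apx:smoothness}. The delicate term in
$X_{\theta'}-X_\theta$ is a difference of weights multiplied by a gradient
estimate. Bounding both factors in the worst case would lose a power of the
horizon. The existing proof takes the worst case for the gradient, and then
needs a Hellinger estimate to average the weights. We do the opposite. The
weights differ by at most the absolute log-likelihood ratio, and the mean square
of the gradient is already bounded in the proof of~(i). That bound only holds
on-policy, so we charge each trajectory to the policy under which it is more
likely.

\paragraph{The Unified Estimator.}
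\alg{} takes batch sizes $N$ and $B$, a refresh probability $p\in[0,1]$, a
momentum parameter $\alpha\in[0,1]$, a step size $\eta$ and a starting point
$\theta_0\in\Theta$. Its first estimate $v_0$ is the average of $g_{\theta_0}$
over $N$ trajectories from $p_{\theta_0}$. For $k=0,\dots,K-1$, it sets
$\theta_{k+1}=\cP_\Theta(\theta_k+\eta v_k)$ and
\begin{equation}\label{eq:estimator}
v_{k+1}=
\begin{cases}
\displaystyle\frac1N\sum_{i=1}^Ng_{\theta_{k+1}}(\tau_i)
  &\text{with probability }p,\\[3mm]
\displaystyle(1-\alpha)v_k+\frac1B\sum_{i=1}^B
  \big(X_{\theta_{k+1}}(\tau_i)-(1-\alpha)X_{\theta_k}(\tau_i)\big)
  &\text{otherwise.}
\end{cases}
\end{equation}
The $\tau_i$ are fresh independent trajectories, drawn from $p_{\theta_{k+1}}$
in the first case and from $q=(p_{\theta_k}+p_{\theta_{k+1}})/2$ in the second.
The output is $\theta_K$, and the expected number of trajectories is
$n=N+K(pN+(1-p)B)$.

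\section{Convergence and Optimality}\label{sec:convergence}

In this section, we state the main theorem of \citet{cesani2026} with explicit
conditions on the hyperparameters. As in that work, $\tO(\cdot)$ hides
logarithms and treats $B$, $C_1$ and $L_S$ as constants.

\begin{theorem}[Global Convergence of \alg]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:wgd} hold, and fix $\epsilon>0$ and
$B\ge1$. Write $\lambda=\max\{p,\alpha\}$ and suppose that
\begin{equation}\label{eq:parameters}
N\ge\max\Big\{B^2,\frac{80\chi^2\nu^2}{\epsilon^2}\Big\},\qquad
0<\lambda\le\frac BN,\qquad
0<\eta\le\min\Big\{\frac{\sqrt{\lambda B}}{4\cL},
  \frac{\lambda\chi^2}{\epsilon}\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:guarantee}
J^*-\E[J(\theta_K)]\le\psi+\epsilon
\qquad\text{for every}\qquad
K\ge\frac{4\chi^2}{\eta\epsilon}\log_+\frac{8\Rmax}{(1-\gamma)\epsilon}.
\end{equation}
If $\epsilon\le\chi\nu$, take the smallest admissible $N$, any admissible
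$(p,\alpha)$ with $\lambda=\Theta(B/N)$, the largest $\eta$ and the smallest
$K$. Then $N=\Theta(\epsilon^{-2})$, $p+\alpha=\Theta(B\epsilon^2)$,
$\eta=\Theta(B\epsilon)$, and
\begin{equation}\label{eq:complexity}
n=\tO\Big(\frac{\chi^2\nu^2+\chi^3\nu\cL}{\epsilon^2}\Big)
 =\tO\Big(\frac{\chi^2\Rmax^2}{(1-\gamma)^3\epsilon^2}
   +\frac{\chi^3\Rmax^2}{(1-\gamma)^4\epsilon^2}\Big).
\end{equation}
If $\epsilon>\chi\nu$, then $J^*-J(\theta_0)\le\psi+\epsilon$ and no trajectory
is needed.
\end{theorem}

\begin{proof}[Proof sketch]
The details are in Appendix~\ref{apx:convergence}. Let $D_k$ be the mean square
of $(\theta_{k+1}-\theta_k)/\eta$, let $\Delta_k$ be the mean squared error of
$v_k$, and consider the potential
$\Phi_k=J^*-\psi-\E[J(\theta_k)]+\frac\eta\lambda\Delta_k$.

\textbf{Part I: One-Step Decrease.}
By Proposition~\ref{prop:smooth}, an iteration lowers $\Phi_k$ by at least
$\frac\eta4(D_k+2\Delta_k)$, up to a noise term $5\eta\nu^2/N$.

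\textbf{Part II: WGD and the Linear Recursion.}
WGD and Young's inequality bound the potential by the same quantity:
$\Phi_k\le\frac{\chi^2}{\epsilon}(D_k+2\Delta_k)+\frac\epsilon2$. Eliminating
$D_k+2\Delta_k$ gives
\[
\Phi_{k+1}-\tfrac{3\epsilon}4\le
\Big(1-\frac{\eta\epsilon}{4\chi^2}\Big)\big(\Phi_k-\tfrac{3\epsilon}4\big).
\]

\textbf{Part III: Sample Complexity.}
Since $pN\le B$, an iteration costs at most $2B$ trajectories on average.
\end{proof}

The recursion holds whether $\Phi_k$ is above or below the target. For this
reason, no separate argument is needed to show that the accuracy is maintained
once it has been reached.

\begin{remark}[Range of Algorithms]
The conditions involve $p$ and $\alpha$ only through their maximum, and
$\lambda=\Theta(B\epsilon^2)$ describes the same region as the conditions
$p,\alpha=\cO(B\epsilon^2)$ and $p+\alpha=\Omega(B\epsilon^2)$ of
\citet{cesani2026}. The defensive versions of \texttt{PAGE-PG} ($\alpha=0$) and
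\texttt{STORM-PG} ($p=0$) are included.
\end{remark}

\begin{remark}[Form of the Bound]\label{rem:form}
Equation~\eqref{eq:complexity} is exactly the bound with which the proof of
\citet{cesani2026} concludes. Their statement displays its second term,
$\tO(\chi^3\Rmax^2(1-\gamma)^{-4}\epsilon^{-2})$, which dominates whenever
$\chi\ge1-\gamma$. Appendix~\ref{apx:chi} shows that no proof can dispense with
the first term uniformly as $\chi\to0$.
\end{remark}

\section{Conclusions}

We proved the last-iterate $\tO(\epsilon^{-2})$ guarantee of \alg{} from one
proposition on the defensive estimator and one linear recursion. The decision
process enters only through unbiasedness, Proposition~\ref{prop:smooth} and the
bound on $|J|$, so the argument applies to any estimator with these properties.
Like the original proof, ours needs uniformly bounded scores, and it leaves open
the gap in logarithmic and horizon factors between the upper and lower bounds.

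\appendix

\section{Mean-Squared Smoothness}\label{apx:smoothness}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $\delta=\|\theta'-\theta\|$ and $\vartheta\in\{\theta,\theta'\}$. Since $H$
is independent of the interaction, the scores $z_l(\vartheta)$ remain martingale
differences under $p_\vartheta$ when we condition on $H$. Cauchy--Schwarz, their
orthogonality and Assumption~\ref{ass:reg}(i) give
\begin{equation}\label{eq:g}
\E_\vartheta\big[\|g_\vartheta\|^2\mid H\big]
\le\Rmax^2H\sum_{h<H}\E_\vartheta\Big[\Big\|\sum_{l\le h}z_l(\vartheta)\Big\|^2
  \Bigm| H\Big]
\le\Rmax^2C_1^2H^3 .
\end{equation}
Claim~(i) follows from~\eqref{eq:moments} and from
$\E_q\|X_\theta\|^2=\E_\theta[\omega_\theta\|g_\theta\|^2]$ with
$\omega_\theta\le2$. Moreover,
$\|g_{\theta'}-g_\theta\|\le\Rmax H\sum_{l<H}\|z_l(\theta')-z_l(\theta)\|$, so
Cauchy--Schwarz and Assumption~\ref{ass:reg}(ii) give
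\begin{equation}\label{eq:gdiff}
\E_\vartheta\big[\|g_{\theta'}-g_\theta\|^2\mid H\big]
\le\Rmax^2L_S^2H^4\delta^2 .
\end{equation}

We turn to the weights. The log-likelihood ratio
$\ell=\log(p_{\theta'}/p_\theta)$ is a sum of $H$ terms, each at most
$C_1\delta$ in absolute value by Assumption~\ref{ass:reg}(i) and the convexity
of $\Theta$. Hence
\[
|\omega_{\theta'}-\omega_\theta|
=\frac{2|p_{\theta'}-p_\theta|}{p_{\theta'}+p_\theta}
=2\tanh\frac{|\ell|}2\le|\ell|\le C_1H\delta .
\]
We claim that, on every trajectory,
\begin{equation}\label{eq:pointwise}
q\,\|X_{\theta'}-X_\theta\|^2\le
2\sum_{\vartheta\in\{\theta,\theta'\}}p_\vartheta
\Big(C_1^2H^2\delta^2\|g_\vartheta\|^2+\|g_{\theta'}-g_\theta\|^2\Big).
\end{equation}
Both sides are symmetric in $\theta$ and $\theta'$, so we may assume that
$p_{\theta'}\ge p_\theta$ on the trajectory at hand. Then $q\le p_{\theta'}$ and
$\omega_\theta\le1$, and the identity
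\[
X_{\theta'}-X_\theta=(\omega_{\theta'}-\omega_\theta)\,g_{\theta'}
+\omega_\theta\,(g_{\theta'}-g_\theta),
\]
with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, bounds the left side
of~\eqref{eq:pointwise} by the term $\vartheta=\theta'$ alone.

Integrating~\eqref{eq:pointwise} and using~\eqref{eq:g}, \eqref{eq:gdiff}
and~\eqref{eq:moments}, we obtain
\[
\E_q\|X_{\theta'}-X_\theta\|^2
\le4\Rmax^2\big(C_1^4\,\E[H^5]+L_S^2\,\E[H^4]\big)\delta^2\le\cL^2\delta^2 .
\]
The first inequality in~(ii) is Jensen's, since
$\E_q[X_{\theta'}-X_\theta]=\nabla J(\theta')-\nabla J(\theta)$.
\end{proof}

\section{Convergence}\label{apx:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
d_k=\frac{\theta_{k+1}-\theta_k}{\eta},\qquad e_k=v_k-\nabla J(\theta_k),\qquad
D_k=\E\|d_k\|^2,\qquad\Delta_k=\E\|e_k\|^2,
\]
and let $\Phi_k=J^*-\psi-\E[J(\theta_k)]+\frac\eta\lambda\Delta_k$, which may be
negative. By~\eqref{eq:parameters}, $\lambda B\le B^2/N\le1$, so
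$\eta\le1/(4\cL)\le1/L$.

\medskip\noindent\textbf{Part I: One-Step Decrease.}
The projection satisfies
$\langle\theta_k+\eta v_k-\theta_{k+1},\theta_k-\theta_{k+1}\rangle\le0$, that
is, $\langle v_k,d_k\rangle\ge\|d_k\|^2$. By Proposition~\ref{prop:smooth}(ii),
$J$ is $\cL$-smooth. Using
$\langle e_k,d_k\rangle\le\frac12\|e_k\|^2+\frac12\|d_k\|^2$ and
$\eta\cL\le\frac14$, we get
\begin{equation}\label{eq:ascent}
J(\theta_{k+1})-J(\theta_k)
\ge\eta\langle v_k-e_k,d_k\rangle-\frac{\cL\eta^2}2\|d_k\|^2
\ge\frac{3\eta}8\|d_k\|^2-\frac\eta2\|e_k\|^2 .
\end{equation}

For the estimation error, condition on the history up to the computation of
$\theta_{k+1}$. In the first case of~\eqref{eq:estimator}, the mean square of
$e_{k+1}$ is at most $\nu^2/N$. In the second, $e_{k+1}$ is $(1-\alpha)e_k$ plus
the average of $B$ independent centered copies of
$Y=(X_{\theta_{k+1}}-X_{\theta_k})+\alpha X_{\theta_k}$, and
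Proposition~\ref{prop:smooth} gives
$\E_q\|Y\|^2\le2\cL^2\eta^2\|d_k\|^2+4\alpha^2\nu^2$. Therefore
\begin{align}
\Delta_{k+1}
&\le(1-p)(1-\alpha)^2\Delta_k+\frac{2\cL^2\eta^2}BD_k
  +\Big(\frac pN+\frac{4\alpha^2}B\Big)\nu^2\notag\\
&\le(1-\lambda)\Delta_k+\frac\lambda8D_k+\frac{5\lambda\nu^2}N,
\label{eq:error}
\end{align}
where we used $\lambda=\max\{p,\alpha\}\le B/N$ and
$\cL^2\eta^2\le\lambda B/16$. All these quantities are finite by induction,
because $\Delta_0\le\nu^2/N$ and $\|d_k\|\le\|v_k\|\le\nu+\|e_k\|$. Combining
the expectation of~\eqref{eq:ascent} with $\eta/\lambda$ times~\eqref{eq:error}
yields
\begin{equation}\label{eq:decrease}
\Phi_{k+1}\le\Phi_k-\frac\eta4(D_k+2\Delta_k)+\frac{5\eta\nu^2}N .
\end{equation}

\medskip\noindent\textbf{Part II: WGD and the Linear Recursion.}
The projection is nonexpansive, so $\|\cG_\eta(\theta_k)-d_k\|\le\|e_k\|$.
Assumption~\ref{ass:wgd} and Young's inequality
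$\chi x\le\chi^2x^2/\epsilon+\epsilon/4$ then give
\[
J^*-\psi-J(\theta_k)\le\chi\|d_k\|+\chi\|e_k\|
\le\frac{\chi^2}\epsilon\big(\|d_k\|^2+\|e_k\|^2\big)+\frac\epsilon2 .
\]
Taking expectations and adding
$\frac\eta\lambda\Delta_k\le\frac{\chi^2}\epsilon\Delta_k$, we find
\begin{equation}\label{eq:domination}
\Phi_k\le\frac{\chi^2}\epsilon(D_k+2\Delta_k)+\frac\epsilon2 .
\end{equation}
Let $\rho=\eta\epsilon/(4\chi^2)$. By~\eqref{eq:parameters},
$\rho\le\lambda/4<1$ and $5\eta\nu^2/N\le\rho\epsilon/4$.
Substituting~\eqref{eq:domination} into~\eqref{eq:decrease} gives
$\Phi_{k+1}\le\Phi_k-\rho(\Phi_k-\epsilon/2)+\rho\epsilon/4$, that is,
\[
\Phi_{k+1}-\tfrac{3\epsilon}4\le(1-\rho)\big(\Phi_k-\tfrac{3\epsilon}4\big).
\]
Since
$\frac\eta\lambda\Delta_0\le\frac{\chi^2\nu^2}{\epsilon N}\le\frac\epsilon{80}$,
we have $\Phi_0-\frac{3\epsilon}4\le\frac{2\Rmax}{1-\gamma}$. Hence
\[
J^*-\psi-\E[J(\theta_K)]\le\Phi_K
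\le\frac{3\epsilon}4+\frac{2\Rmax}{1-\gamma}\,e^{-\rho K},
\]
which proves~\eqref{eq:guarantee}.

\medskip\noindent\textbf{Part III: Sample Complexity.}
If $\epsilon\le\chi\nu$, the stated choices give, for fixed $B$,
\[
N=\Theta\Big(\frac{\chi^2\nu^2}{\epsilon^2}\Big),\qquad
\lambda=\Theta\Big(\frac{B\epsilon^2}{\chi^2\nu^2}\Big),\qquad
\eta=\Theta\Big(\frac{B\epsilon}{\nu^2+\chi\nu\cL}\Big),
\]
and $\lambda\le p+\alpha\le2\lambda$. Since $pN\le B$,
\[
n\le N+2BK=\cO\bigg(\frac{\chi^2\nu^2+\chi^3\nu\cL}{\epsilon^2}
\Big(1+\log_+\frac{8\Rmax}{(1-\gamma)\epsilon}\Big)\bigg).
\]
This is~\eqref{eq:complexity}, as $\nu^2=\cO(\Rmax^2(1-\gamma)^{-3})$ and
$\nu\cL=\cO(\Rmax^2(1-\gamma)^{-4})$. Finally, the claim for $\epsilon>\chi\nu$
follows from Assumption~\ref{ass:wgd} and
$\|\cG_\eta(\theta_0)\|\le\|\nabla J(\theta_0)\|\le\nu$.
\end{proof}

\section{On the Dependence on $\chi$}\label{apx:chi}

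This appendix supports Remark~\ref{rem:form} and is not used in the proof of
Theorem~\ref{thm:main}. It is a two-point construction, in the spirit of the
lower bound of \citet{cesani2026}.

Let $\gamma=0$ and $0<u\le1/2$, and let $\sigma\in\{\pm1\}$ be unknown. States
and actions take values in $\{\pm1\}$, the state never changes, its initial
distribution has mean $\sigma u$, and $r(s,a)=sa$. Take
$\pi_\theta(a\mid s)=(1+a\theta)/2$ on $\Theta=[-u,u]$, so that
Assumption~\ref{ass:reg} holds with $C_1=2$ and $L_S=4$. Here
$J(\theta)=\sigma u\theta$. With $x=u-\sigma\theta\in[0,2u]$, the gap is $ux$,
while $|\cG_\eta(\theta)|=\min\{u,x/\eta\}\ge x/2$ for $\eta\le1/L=1/8$. Thus
WGD holds with $\chi=2u$ and $\psi=0$.

An output with $\sigma\theta\le0$ has gap at least $u^2$. An expected gap of at
most $\epsilon=u^2/4$ therefore identifies $\sigma$ with probability at least
$3/4$. Each trajectory reveals one toss of a coin with mean $\sigma u$, and
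contributes $\cO(u^2)$ to the Kullback--Leibler divergence between the two
hypotheses. By Pinsker's inequality, any algorithm needs
$\Omega(u^{-2})=\Omega(\chi^2/\epsilon^2)$ trajectories in expectation, whereas
$\chi^3/\epsilon^2=\cO(u^{-1})$.

\end{document}
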